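\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\osc}{osc}

\title{Mean-Field Price Formation with Estimated Beliefs:\\
A Free-Energy Principle for Exponential Agents with Insurable News}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the law of a stock price in a mean-field market whose agents estimate that law from data. We use Fujii's binomial framework, where the lattice is fixed and the transition probabilities clear the market. We assume that utilities are exponential, that a positive fraction of agents (the dealers) know the true probabilities, and that each agent can insure at fair prices the news used in her forecasts. The other agents fit arbitrary closed classes of statistical models by maximum likelihood. We prove that an equilibrium exists and that its price law is the unique minimizer of an explicit free energy. The classes may be nonconvex and misspecified, and no smallness condition is imposed. In repeated markets, no-regret learning within these classes leads to this law in time average. In a stationary market with finite-memory models and regular priors, Bayesian learning along a single path leads in time average to its stationary version. In continuous time, the same principle gives a unique nonlinear rational expectations equilibrium when agents with finitely valued initial signals filter a hidden order flow from prices. Without insurance, uniqueness can fail. Without dealers, a continuous-time market with two hidden states and informative noisy signals still has a unique equilibrium, in which prices can reveal the state in finite time.
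\end{abstract}

\noindent{\bf Keywords:} mean-field game, market clearing, misspecified learning, Berk--Nash equilibrium, asymmetric information, relative entropy

\section{Introduction}

Mean-field game (MFG) theory, which goes back to Lasry \& Lions~\cite{LL} and Huang et al.~\cite{HMC}, replaces a game among many agents by one optimization problem and one consistency condition. When that condition is market clearing, it becomes a theory of price formation. This line was developed by Gomes \& Sa\'ude~\cite{GS}, by Fujii \& Takahashi~\cite{FT} and, for exponential utilities of wealth, by Fujii \& Sekine~\cite{FS}. Recently, Fujii~\cite{F} placed the problem on a binomial tree. There the possible price paths, and hence the risk-neutral measure $\Q$, are fixed. The unknown is the objective measure $\PP$, which is obtained explicitly by backward induction.

Section 5 of \cite{F} asks whether the market can clear when the agents do not know $\PP$. Its motivation, taken from Moll \& Ryzhik~\cite{MR}, is that real agents obtain their beliefs from statistical models. The agents in \cite{F}, however, do not estimate anything: their odds are the true odds times a prescribed factor. Moll \& Ryzhik formulate MFGs with learning, but concentrate on modeling rather than analysis. Three questions thus remain. If beliefs are fitted to the prices that they generate, is there an equilibrium? Is it unique? Do learning agents reach it?

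Backward induction no longer suffices. An estimate pools many nodes, weighted by the probabilities of reaching them, while the transition probability at each node depends on all later demands. The resulting fixed point is a Berk--Nash equilibrium in the sense of Esponda \& Pouzo~\cite{EP}. Such equilibria need not be unique, and learning can cycle (Nyarko~\cite{Ny}). Convergence is known under additional structure, such as one-dimensional beliefs~\cite{HKS,EPY} or an ordering of the models by predictive accuracy~\cite{FII}. Among market models, Branch \& Evans~\cite{BE} study a linear cobweb model in which several misspecified forecasts coexist, and Ellis et al.~\cite{EPZ} study a static market whose traders fit decision trees. Even correctly specified learning from prices is difficult outside linear-Gaussian models such as that of Wang~\cite{W}. In the MFG literature, Sekine~\cite{Se} treats partial observation in a quadratic-Gaussian setting. Cecchin et al.~\cite{CFFL} obtain, in a different model with asymmetric information, weak equilibria satisfying a projected clearing condition.

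In this work, we answer the three questions affirmatively under three hypotheses. Utilities are exponential. A positive fraction of agents, called dealers, know $\PP$. Each agent can insure at fair prices the innovations of the signals used in her forecasts, and these signals evolve autonomously. No insurance is needed for an agent who forecasts from prices and a time-zero signal, and all other risks remain uninsurable.

The mechanism is simple. An exponential agent's speculative payoff is her risk tolerance times the log-likelihood $\ell_\mu$ of her model $\mu$. The maximized log-likelihood is a convex function of $\PP$, \emph{whatever the model class}, and the log-likelihood of a best model is a subgradient. Because $\Q$ is fixed, market clearing turns out to be the first-order condition for the free energy
\begin{equation}\label{Phi}
\Phi(\PP):=\alpha H(\PP|\Q)+\sum_{j=1}^m\tau_j\sup_{\mu\in\cM_j}\E^{\PP}[\ell_\mu]-\E^{\PP}[M].
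\end{equation}
Here $H$ is relative entropy, $\alpha$ and $\tau_j$ are the aggregate risk tolerances of the dealers and of population $j$, $\cM_j$ is the model class of that population, and $M$ is the gain on the supply net of hedging demand. Our results are as follows.
\begin{itemize}
\item Equilibrium: on the tree, for arbitrary closed model classes, an equilibrium exists and its law is the unique minimizer of $\Phi$ (Theorem~\ref{th-main}).
\item Learning: in repeated markets, the cumulative entropy distance from equilibrium is bounded by the agents' weighted regret (Theorem~\ref{th-regret}). In a stationary market with $N$ periods, finite-memory models and regular priors, Bayesian learning gives a time-averaged squared error $O(N^{-1/2})$ in the transition probabilities (Theorem~\ref{th-bayes}).
\item Continuous time: with correctly specified agents, finitely valued initial signals and exponentially integrable data, there is a unique rational expectations equilibrium of finite entropy. No Gaussian or Markov structure is required (Theorem~\ref{th-cont}).
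\item Role of the hypotheses: uniqueness can fail if dealers cannot insure the common factor, as is the case for the agents in \cite{F} (Proposition~\ref{pr-counter}). With two hidden states and informative noisy signals, dealers are unnecessary in continuous time (Theorem~\ref{th-reveal}).
\end{itemize}

Several ingredients are classical. They are the absorption of a change of measure into an exponential agent's endowment~\cite{six}, entropy projection~\cite{Cs}, the game between entropy and log-likelihood~\cite{GD}, and the use of regret bounds in zero-sum games~\cite{FrS}. That adaptive traders collectively minimize a measure of predictability was observed for the minority game in \cite{CMZ}. A different free energy, defined on the distribution of trader types, appears in \cite{FE}. To our knowledge, the identification of market clearing with the minimization of \eqref{Phi} is new.

The paper is organized as follows. Section~\ref{sec-given} solves the market for given beliefs. Section~\ref{sec-est} treats estimated beliefs, Section~\ref{sec-learn} learning, and Section~\ref{sec-cont} continuous time. Section~\ref{sec-limits} examines the hypotheses and Section~\ref{sec-concl} concludes. The proofs are in the Appendix.

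\section{Price formation under given beliefs}\label{sec-given}

\subsection{The setup and notation}

The trading dates are $n=0,\dots,N$. The money account grows by a factor $\beta>0$ per period. The stock follows $S_{n+1}=S_n(\beta+R_{n+1})$, where $R_{n+1}\in\{u,d\}$ and $-\beta<d<0<u$. We put $p^{\Q}:=-d/(u-d)$.

There is a common factor process $Y$, and there are populations $j=0,\dots,m$ with weights $w_j>0$ and risk aversions $\gamma_j>0$. We write
\[
\tau_j:=w_j/\gamma_j,\qquad \alpha:=\tau_0,\qquad \tau:=\tau_1+\dots+\tau_m .
\]
Population $0$ consists of \emph{dealers} and the others of \emph{learners}. A generic agent of population $j$ observes $S$, a signal process $\zeta^j$ used in her forecasts, and a background process $Z^j$ which affects only her liability. All these factors take finitely many values, and paths of probability zero are discarded. Set
\[
\cF_n:=\sigma(S_k,Y_k:k\le n),\qquad \cF^j_n:=\sigma(S_k,\zeta^j_k,Z^j_k:k\le n),\qquad \cG^j_n:=\cF_n\vee\cF^j_n .
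\]

\begin{assumption}\label{as-1}
{\rm (i)} Under the reference measure $\Q$, the returns are i.i.d.\ with $\Q(R_n=u)=p^\Q$ and are independent of all factors. Given $Y$, the pairs $(\zeta,Z)$ of different agents are independent, and identically distributed within each population.\\
{\rm (ii)} $Y$ and $\zeta^j$ are autonomous. That is, given $\cG^j_n$, the $\Q$-law of $Y$ depends only on $(Y_k)_{k\le n}$, and that of $\zeta^j$ depends only on $(\zeta^j_k)_{k\le n}$.\\
{\rm (iii)} $\zeta^0=Y$.\\
{\rm (iv)} The terminal liability $F^j$ is $\cF^j_N$-measurable. The external supply per capita $L_n$ is $\cF_n$-measurable.
\end{assumption}

Condition (ii) allows noisy time-zero signals of $Y_0$, autonomous components of $Y$, and noisy observations of independent increments of $Y$. It excludes repeated noisy observations of a persistent hidden state. The process $Z^j$ may contain $Y$ as well as idiosyncratic shocks.

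A \emph{model} for population $j$ is a sequence $\mu=(\mu_n)_{n<N}$ of up-probabilities in $(0,1)$, with $\mu_n$ a function of $(S_k,\zeta^j_k)_{k\le n}$. The models thus form a finite-dimensional open cube. The log-likelihood of $\mu$ is
\[
\ell_\mu:=\sum_{n<N}\Bigl(1_{\{R_{n+1}=u\}}\log\frac{\mu_n}{p^\Q}+1_{\{R_{n+1}=d\}}\log\frac{1-\mu_n}{1-p^\Q}\Bigr).
\]
Under $e^{\ell_\mu}\Q$, the factors keep their law and the stock moves up with conditional probability $\mu_n$. As in \cite{F}, the objective probabilities may depend only on the common history. The objective measure therefore lies in
\[
\cP:=\{e^{\ell_p}\Q:\ p\text{ is a model for population }0\}.
\]
We write $\ol G:=\E^\Q[G|\cF_N]$ for the population average of $G$. Note that $\E^\PP[\ol G]=\E^\PP[G]$ for $\PP\in\cP$. We also use
\[
H(\PP|\PP'):=\E^\PP\Bigl[\log\frac{d\PP}{d\PP'}\Bigr],\qquad J(\PP,\PP'):=H(\PP|\PP')+H(\PP'|\PP).
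\]

\subsection{The individual optimization problem}

An agent of population $j$ invests an $\cF^j_n$-measurable amount $\phi_n$ in the stock. She may also buy \emph{insurance on her signal} from outside the market. This is a payoff $\iota_{n+1}$, valued at date $N$, which is measurable for $\cF^j_n\vee\sigma(R_{n+1},\zeta^j_{n+1})$ and has zero $\Q$-mean given $\cF^j_n\vee\sigma(R_{n+1})$. If $\zeta^j$ is constant in time, then $\iota\equiv0$. No insurance on $Z^j$ is available. Her gain is
\[
X=\sum_{n<N}\bigl(\beta^{N-n-1}\phi_nR_{n+1}+\iota_{n+1}\bigr).
\]
If her model is $\mu$, she maximizes $\E^\Q[-e^{\ell_\mu}e^{-\gamma_j(X-F^j)}]$. Initial wealth is irrelevant and is omitted. For a $\cG^j_N$-measurable $G$, define its delta by
\[
\nabla_nG:=\frac{\E^\Q[GR_{n+1}|\cG^j_n]}{\beta^{N-n-1}\E^\Q[R_{n+1}^2]}.
\]

\begin{proposition}\label{pr-ind}
Under Assumption~\ref{as-1}, the optimal stock position is unique and is given by
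\[
\phi_n=\phi^{j,\circ}_n+\gamma_j^{-1}\nabla_n\ell_\mu,
\]
where $\phi^{j,\circ}$ is the optimal position under the model $\mu\equiv p^\Q$.
\end{proposition}
\begin{proof} See Appendix~\ref{A-ind}. \end{proof}

\subsection{Market clearing}

A \emph{belief profile} $\rho=(\rho_j)_{j=1}^m$ consists of probability measures on the models of each population of learners, under which $\ell_\mu$ is integrable. Each learner's model is drawn from $\rho_j$ independently of everything else. The dealers use the true probabilities $p$. By the conditional law of large numbers, the market clears in the large population limit if
\begin{equation}\label{clear}
\sum_{j=0}^m w_j\ol\phi{}^{\,j}_n=L_n,\qquad 0\le n<N,
\end{equation}
where $\ol\phi{}^{\,j}_n$ is also averaged over $\rho_j$ for $j\ge1$. Define
\[
M:=\sum_{n<N}\beta^{N-n-1}\Bigl(L_n-\sum_{j=0}^m w_j\ol\phi{}^{\,j,\circ}_n\Bigr)R_{n+1},\qquad
g_\rho:=\sum_{j=1}^m\tau_j\int\ol{\ell_\mu}\,\rho_j(d\mu).
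\]
The variable $M$ contains the supply and all liabilities, and does not depend on the beliefs.

For an $\cF_N$-measurable $G$, set $V_N:=G$ and, recursively,
\begin{equation}\label{rec}
V_{n+\frac12}:=\E^\Q[V_{n+1}|\cF_n,R_{n+1}],\qquad V_n:=\alpha\log\E^\Q\bigl[e^{V_{n+1/2}/\alpha}\big|\cF_n\bigr].
\end{equation}
Let $v(G):=\E^\Q[V_0]$, and let $\PP_G\in\cP$ have density $\prod_{n<N}e^{(V_{n+1/2}-V_n)/\alpha}$.

\begin{proposition}\label{pr-clear}
Under Assumption~\ref{as-1}, the only element of $\cP$ that clears the market for the profile $\rho$ is $\PP_{M-g_\rho}$. Moreover, for all $\cF_N$-measurable $G,G'$ and all $\PP\in\cP$,
\begin{align}
\E^\PP[G]-\alpha H(\PP|\Q)&=v(G)-\alpha H(\PP|\PP_G),\label{gibbs}\\
\alpha J(\PP_G,\PP_{G'})&=\E^{\PP_G}[G-G']-\E^{\PP_{G'}}[G-G'].\label{mono}
\end{align}
\end{proposition}
\begin{proof} See Appendix~\ref{A-clear}. \end{proof}

\section{Mean-field equilibrium with estimated beliefs}\label{sec-est}

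\subsection{Existence and uniqueness}

\begin{assumption}\label{as-2}
For $1\le j\le m$, the class $\cM_j$ is a nonempty, relatively closed subset of the open cube of models for population $j$.
\end{assumption}

\begin{definition}\label{def-eq}
A pair $(\PP,\rho)$ with $\PP\in\cP$ is a mean-field equilibrium if the market clears and each $\rho_j$ is concentrated on the maximizers of $\E^\PP[\ell_\mu]$ over $\mu\in\cM_j$.
\end{definition}

Thus every learner uses a model of her class that best fits a long record of equilibrium data.

\begin{theorem}\label{th-main}
Suppose that Assumptions~\ref{as-1} and \ref{as-2} hold.\\
{\rm (i)} There is a mean-field equilibrium $(\PP^*,\rho^*)$ in which each $\rho^*_j$ has finite support.\\
{\rm (ii)} Every mean-field equilibrium $(\PP^*,\rho^*)$ satisfies
\[
\Phi(\PP)\ge\Phi(\PP^*)+\alpha H(\PP|\PP^*),\qquad \PP\in\cP .
\]
Hence all equilibria have the same law $\PP^*$, which is the unique minimizer of $\Phi$.\\
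{\rm (iii)} If $\PP^{*\prime}$ is the equilibrium law when $M$ is replaced by $M'$, then
\[
\sup_A|\PP^*(A)-\PP^{*\prime}(A)|\le\frac{\osc(M-M')}{4\alpha},\qquad \osc G:=\max G-\min G.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{A-main}. \end{proof}

\subsection{Some implications}\label{sec-impl}

Let $\cM_j$ consist of all models in which $\mu_n$ is a function of a given statistic $T_n$, such as the current price or the last few returns. The best model is then the frequency table $\mu_n=\PP^*(R_{n+1}=u|T_n)$. If $T_n$ is the whole history of $(S,\zeta^j)$ and $Z^j$ is independent of $(Y,\zeta^j)$, the agents have rational expectations and extract from prices everything that prices reveal about $Y$. If $\cM_j$ is a single point, they are dogmatic. Nonconvex classes, such as hidden Markov models or neural networks with a compact set of parameters and forecasts bounded away from $0$ and $1$, are covered too. All these populations may be present together.

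The bias factor prescribed in \cite[Section 5]{F} is now an output of the model. It is the ratio of the odds of $\mu_n$ to those of $p^*_n$.

A population may have to split among several models, as in \cite{BE}. Take $N=1$, $p^\Q=1/2$, $M=0$ and $\cM_1=\{1/2\pm\delta\}$. If all learners are optimists, the dealers must be short, so $p<1/2$ and the pessimistic model fits better. The unique equilibrium has $p=1/2$ and an equal split.

Finally, the proof obtains $\rho^*$ by minimizing the convex function $\rho\mapsto v(M-g_\rho)$. Its value and gradient are computed by the backward recursion \eqref{rec} and one forward pass.

\section{Convergence of learning}\label{sec-learn}

\subsection{Repeated markets}

Suppose that the market is run in rounds $k=1,2,\dots$, each with fresh factors. Before round $k$, a learner of population $j$ selects $\mu^k\in\cM_j$ from her own earlier records of $(S,\zeta^j)$, possibly with private randomization. For each $k$, the rule is assumed to have finitely many possible outputs. She then trades optimally for that round under $\mu^k$. The profile $\rho^k$ is the conditional law of these choices given the common history, and the law of round $k$ is $\PP_k:=\PP_{M-g_{\rho^k}}$. Her expected regret is
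\[
\mathcal R_j(K):=\sup_{\mu\in\cM_j}\E\sum_{k=1}^K(\ell_\mu-\ell_{\mu^k})(S^k,\zeta^{j,k}),
\]
where $(S^k,\zeta^{j,k})$ is her record of round $k$.

\begin{theorem}\label{th-regret}
Under Assumptions~\ref{as-1} and \ref{as-2}, all such rules satisfy
\[
\sum_{k=1}^K\E\bigl[J(\PP_k,\PP^*)\bigr]\le\frac1\alpha\sum_{j=1}^m\tau_j\mathcal R_j(K),\qquad K\ge1.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{A-regret}. \end{proof}

Standard regret bounds hold for every sequence of data, so they apply although the data are endogenous. For a frequency table with $d_j$ cells $(n,T_n)$, Laplace's rule of succession has regret at most $d_j\log(K+1)$; see \cite[Chapter 9]{CL}. For a finite class whose log-likelihoods lie in an interval of length $b$, sampling from suitably tuned exponential weights has regret at most $b\sqrt{(K/2)\log|\cM_j|}$; see \cite[Theorem 2.2]{CL}. Applied to a $K^{-1}$-net, this gives regret $O(\sqrt{K\log K})$ for every compact class.

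\subsection{Bayesian learning along a single path}

We now let the agents learn while they trade, and send $N$ to infinity with $(\beta,u,d)$ fixed. For a fixed $r\ge1$, let $x_n:=(R_{n-r+1},\dots,R_n,Y_n)$, with given values for the returns before date $1$. Denote the finite state space by $\mathcal X$. A kernel $\theta\in(0,1)^{\mathcal X}$ defines the model $\mu_n=\theta(x_n)$. Its log-likelihood has the form $\ell_\theta=\sum_{n<N}s_\theta(x_n,R_{n+1})$, where
\[
s_\theta(x,u)=\log\frac{\theta(x)}{p^\Q},\qquad s_\theta(x,d)=\log\frac{1-\theta(x)}{1-p^\Q}.
\]

\begin{assumption}\label{as-3}
{\rm (i)} $Y$ is a homogeneous Markov chain with strictly positive transition matrix.\\
{\rm (ii)} For some function $f$, the difference $M-\sum_{n<N}f(x_n,R_{n+1})$ is bounded uniformly in $N$.\\
{\rm (iii)} Population $j\ge1$ has a prior $\Pi_j$ on a compact set $\Theta_j\subset(0,1)^{\mathcal X}$. There are $c,\kappa>0$ such that every ball of radius $\varepsilon\le1$ centered in $\Theta_j$ has $\Pi_j$-mass at least $c\varepsilon^\kappa$.\\
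{\rm (iv)} Either $\zeta^j=Y$, or $\zeta^j$ is trivial and the kernels in $\Theta_j$ ignore $Y$.
\end{assumption}

Condition (ii) holds, for example, if $\beta=1$, there are no liabilities and $L_n=L(x_n)$.

A Bayesian learner uses the model in which $\mu_n$ is the posterior mean of $\theta(x_n)$. Its log-likelihood is
\[
\ell^B_j=\log\int e^{\ell_\theta}\,\Pi_j(d\theta).
\]
She optimizes over the whole horizon, so she anticipates her own updating and hedges against it. By Proposition~\ref{pr-clear}, a unique law $\PP_N\in\cP$ clears the market. Let $p^N_n$ be its up-probabilities.

For $p\in(0,1)^{\mathcal X}$, let $\nu_p$ be the stationary law of $(x_n,R_{n+1})$ when the stock moves up with probability $p(x_n)$. The free energy per period is
\[
\varphi(p):=\nu_p[\alpha s_p-f]+\sum_{j=1}^m\tau_j\max_{\theta\in\Theta_j}\nu_p[s_\theta].
\]

\begin{theorem}\label{th-bayes}
Under Assumptions~\ref{as-1} and \ref{as-3}, $\varphi$ has a unique minimizer $p^*\in(0,1)^{\mathcal X}$. Let $\PP^*_N\in\cP$ have up-probabilities $p^*(x_n)$. There is a constant $C$ such that, for all $N\ge2$,
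\[
J(\PP_N,\PP^*_N)\le C\sqrt N,\qquad \frac1N\sum_{n<N}\E^{\PP_N}\bigl|p^N_n-p^*(x_n)\bigr|^2\le\frac C{\sqrt N}.
\]
Moreover, for each $j$, the terminal posterior mass of any neighborhood of the set of maximizers of $\nu_{p^*}[s_\theta]$ in $\Theta_j$ tends to one in $\PP_N$-probability.
\end{theorem}
\begin{proof} See Appendix~\ref{A-bayes}. \end{proof}

The limit depends on the priors only through their supports. The best-fitting kernel need not be unique.

\begin{remark}
The order $\sqrt N$ in the first bound is optimal. Take $p^\Q=1/2$, $M=0$ and one population of learners with a uniform prior on the constant kernels $1/2\pm\delta$. Then $p^*\equiv1/2$. If $A_N$ is the number of up-moves minus the number of down-moves, $d\PP_N/d\Q$ is proportional to $\cosh(aA_N)^{-\tau/\alpha}$ for some $a>0$. Hence $H(\Q|\PP_N)=(a\tau/\alpha)\E^\Q|A_N|+O(\log N)$.
\end{remark}

\section{Heterogeneous information in continuous time}\label{sec-cont}

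\subsection{The setup and notation}

Under $\Q$, let $W$ and $B$ be independent Brownian motions on $[0,T]$, of any finite dimensions. The discounted stock prices are geometric Brownian $\Q$-martingales driven by $W$, with an invertible volatility matrix. Observing prices is thus the same as observing $W$, and we measure positions by their integrands against $W$.

The dealers observe the augmented filtration $\cF_t:=\sigma(Y_0,W_s,B_s:s\le t)$. A learner observes only $W$ and a time-zero signal $\zeta^j$. Thus $(Y_0,B)$ generates the hidden common factors.

\begin{assumption}\label{as-4}
{\rm (i)} $Y_0$ and the signals take finitely many values and are jointly independent of $(W,B)$ under $\Q$. Given $Y_0$, the signals are independent, and identically distributed within each population.\\
{\rm (ii)} The supply $L$ is $(\cF_t)$-predictable and $\int L\,dW$ is a $\Q$-martingale. The liability $F^0$ is $\cF_T$-measurable, and $F^j$ is a function of $(\zeta^j,W)$ for $j\ge1$.\\
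{\rm (iii)} $\int_0^TL\,dW$ and all $F^j$ have exponential moments of every order under $\Q$.
\end{assumption}

In particular, any bounded, path-dependent supply and liabilities are allowed. Put
\[
M:=\int_0^TL\,dW-\sum_{j=0}^mw_j\ol{F^j},\qquad \ol G:=\E^\Q[G|\cF_T].
\]
Let $\cP$ now be the set of probability measures $\PP=D\,\Q$ such that
\[
D=\exp\Bigl(\int_0^T\theta\,dW-\frac12\int_0^T|\theta|^2dt\Bigr),\qquad J(\PP,\Q)<\infty,
\]
where the risk premium $\theta$ is $(\cF_t)$-predictable.

\subsection{The individual optimization problem}

A dealer's gain is $\int\phi^0dW+\int\iota\,dB$, where the second term is insurance. A learner's gain is $\int\phi^jdW$. Strategies are predictable in the agent's own filtration, and gains must be $\Q$-martingales. Every agent maximizes expected utility under $\PP$, so the learners filter $\theta$ from prices by Bayes' rule.

Put $D^0:=D$ and $D^j:=\E^\Q[D|\zeta^j,W]$ for $j\ge1$. By Jensen's inequality, $\log D^j\in L^1(\Q)$, and $\E^\Q[D^je^{-\gamma_j(X-F^j)}]$ is minimal exactly when its integrand is known at time zero. By martingale representation, the unique optimal gain is therefore
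\begin{equation}\label{Xc}
X^j=F^j+\gamma_j^{-1}\log D^j-(\text{its $\Q$-mean given the agent's initial information}).
\end{equation}

\subsection{Mean-field equilibrium}

\begin{definition}
$\PP\in\cP$ is a rational expectations equilibrium if the optimal strategies satisfy $\sum_jw_j\ol\phi{}^{\,j}=L$, $dt\otimes\PP$-a.e., and $\E^\PP[\int_0^T\iota\,dB]=0$.
\end{definition}

The second condition says that the insurers break even under the objective measure. It excludes doubling strategies, and it holds automatically on a tree or when $B$ is absent.

\begin{theorem}\label{th-cont}
Suppose that Assumption~\ref{as-4} holds and $\alpha>0$. Then $\cP$ contains exactly one rational expectations equilibrium. It is the unique minimizer over $\cP$ of
\[
\Phi(\PP)=\alpha\,\E^\Q[D\log D]+\sum_{j=1}^m\tau_j\E^\Q[D^j\log D^j]-\E^\PP[M].
\]
\end{theorem}
\begin{proof} See Appendix~\ref{A-cont}. \end{proof}

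The equilibrium couples the learners' nonlinear filters, which run forward, with all hedging demands, which run backward. It is obtained in the original filtration and clears the market exactly, for every horizon and every positive fraction of dealers.

\section{Limits of the framework}\label{sec-limits}

\subsection{Dealers without insurance}

When $Y$ is constant in time, the dealers need no insurance. When it is not, the insurance hypothesis cannot be removed from Theorem~\ref{th-main}.

\begin{proposition}\label{pr-counter}
Suppose that the dealers must choose $\iota\equiv0$. Then there is a two-period market satisfying Assumptions~\ref{as-1} and \ref{as-2} which has two mean-field equilibria with different price laws.
\end{proposition}
\begin{proof} See Appendix~\ref{A-counter}. \end{proof}

\subsection{A market without dealers}

We return to Section~\ref{sec-cont} and ask whether the market can clear when no agent observes the hidden state.

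\begin{assumption}\label{as-5}
There are no dealers, $B$ is absent, and $Y_0$ takes the values $0,1$ with probabilities $\pi_0,\pi_1>0$. The conditional laws $k^j_0,k^j_1$ of $\zeta^j$ given $Y_0=0,1$ are strictly positive, and
\[
I:=\sum_{j=1}^m\tau_jJ(k^j_0,k^j_1)>0 .
\]
\end{assumption}

Write $G(y)$ for the value of an $\cF_T$-measurable $G$ in state $Y_0=y$, viewed as a function of $W$. We now admit every density $D\ge0$ with $\E^\Q[D(y)]=1$ for both $y$ and $\log(D(0)+D(1))\in L^1(\Q)$. A set of price paths may then be impossible in one state. Each $D^j$ is comparable to $D(0)+D(1)$, so no agent sees an arbitrage and \eqref{Xc} remains valid. Define the continuous martingales
\[
M_t(y):=\E^\Q[M(y)|W_s,s\le t]-\E^\Q[M(y)],\qquad \Lambda_t:=M_t(1)-M_t(0).
\]

\begin{theorem}\label{th-reveal}
Under Assumptions~\ref{as-4} and \ref{as-5}, exactly one such density clears the market $dt\otimes\PP$-a.e. There is a constant $c\in(0,I)$ with the following property. Let $\sigma$ be the first time at which $c+\Lambda$ hits $\{0,I\}$, with $\sigma=\infty$ if it does not do so by time $T$. Then, $\PP$-a.s., the public belief $\PP(Y_0=1|W_s,s\le t)$ lies in $(0,1)$ for $t<\sigma$ and equals $Y_0$ for $\sigma\le t\le T$.
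\end{theorem}
\begin{proof} See Appendix~\ref{A-reveal}. \end{proof}

For example, take one stock, no liabilities and constant supplies $L(0)\ne L(1)$. The state is then revealed when $W$ leaves an interval of length $I/|L(1)-L(0)|$. This happens before $T$ with positive probability, although every individual signal is noisy. The proof uses the continuity of $\Lambda$, which prevents it from overshooting the interval.

\section{Concluding remarks and future research directions}\label{sec-concl}

Fixing the price lattice and solving for the probabilities makes price formation with estimated beliefs a convex problem, provided that utilities are exponential, some agents know the true law, and forecasting news is insurable. The convexity comes from the maximization of likelihood itself and requires nothing of the statistical models. The same structure yields convergence of learning, and it extends to rational inference from prices in continuous time.

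Several questions remain open. One is how much uninsured risk the dealers can bear before uniqueness is lost. Another is the treatment of repeated private signals about a persistent hidden state, which Assumption~\ref{as-1}\,(ii) excludes. A third is the extension of Theorem~\ref{th-reveal} to more than two states, where prices would have to eliminate states one after another. We have not addressed non-exponential utilities.

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{pr-ind}}\label{A-ind}
\begin{proof}
We drop the index $j$ from $\cG^j$, $\zeta^j$, $\gamma_j$ and $F^j$, and put $\cG_{n+1/2}:=\cG_n\vee\sigma(R_{n+1})$. Since $\zeta$ is autonomous, an insurance payoff $\iota_{n+1}$ has zero $\Q$-mean given $\cG_{n+1/2}$. Hence $\nabla_nX=\phi_n$, so the gain determines the stock position.

Let $G$ be a function of $(S,\zeta)$ and set $G_k:=\E^\Q[G|\cG_k]$ for integer and half-integer $k$. By autonomy, $G_k$ depends on the factors only through the past of $\zeta$. Since $R_{n+1}$ takes two values,
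\begin{equation}\label{repl}
G-G_0=\sum_{n<N}\beta^{N-n-1}(\nabla_nG)R_{n+1}+\sum_{n<N}(G_{n+1}-G_{n+1/2}).
\end{equation}
The terms of the last sum are insurance payoffs, so $G-G_0$ is an attainable gain.

The attainable gains form a finite-dimensional space of centered variables. On it, $X\mapsto\E^\Q[e^{-\gamma(X-F)}]$ is strictly convex and coercive, and so has a unique minimizer $X^\circ$. The space is stable under multiplication by $\cF^j_0$-measurable variables. Inserting a positive $\cF^j_0$-measurable weight therefore does not change the minimizer. With $G=\ell_\mu$, we have
\[
e^{\ell_\mu}e^{-\gamma(X-F)}=e^{G_0}\exp\bigl(-\gamma[X-\gamma^{-1}(G-G_0)-F]\bigr).
\]
Thus the unique optimal gain is $X^\circ+\gamma^{-1}(G-G_0)$. It remains to apply $\nabla_n$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr-clear}}\label{A-clear}
\begin{proof}
By Assumption~\ref{as-1}, $\cF_N$ and $\cG^j_n$ are conditionally independent given $\cF_n$. Hence $\ol{\nabla_nG}=\nabla_n\ol G$, and this variable is $\cF_n$-measurable. By Proposition~\ref{pr-ind}, condition \eqref{clear} is equivalent to
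\begin{equation}\label{neutral}
\nabla_n(G-\alpha\ell_p)=0,\qquad 0\le n<N,
\end{equation}
with $G=M-g_\rho$.

For an arbitrary $\cF_N$-measurable $G$, the probabilities $p$ of $\PP_G$ satisfy
\[
G-\alpha\ell_p=V_0+\sum_{n<N}(V_{n+1}-V_{n+1/2}).
\]
So they solve \eqref{neutral}, and $\E^\Q[G-\alpha\ell_p]=v(G)$.

Now let $p$ be any solution of \eqref{neutral}. By \eqref{repl} with $\zeta=Y$, the variable $G-\alpha\ell_p$ is a function of $Y_0$ plus a sum of $\cF_{n+1}$-measurable terms with zero $\Q$-mean given $(\cF_n,R_{n+1})$. The density on $\cF_{n+1}$ of any $\PP\in\cP$ is measurable for $\cF_n\vee\sigma(R_{n+1})$, so these terms have zero $\PP$-mean. Thus $c:=\E^\PP[G-\alpha\ell_p]$ does not depend on $\PP\in\cP$, and
\[
\E^\PP[G]-\alpha H(\PP|\Q)=c-\alpha H(\PP|e^{\ell_p}\Q).
\]
Consequently $e^{\ell_p}\Q$ is the unique maximizer of the left-hand side. This proves uniqueness and \eqref{gibbs}.

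Finally, \eqref{gibbs} shows that $\E^\PP[G-G']=v(G)-v(G')-\alpha H(\PP|\PP_G)+\alpha H(\PP|\PP_{G'})$. Subtracting the case $\PP=\PP_{G'}$ from the case $\PP=\PP_G$ gives \eqref{mono}.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}\label{A-main}
\begin{proof}
(i) By \eqref{rec}, $v$ is smooth and nondecreasing. By \eqref{gibbs}, it is convex with gradient $\PP_G$ at $G$, and $v(G)\ge\E^\Q[G]$.

We minimize $v(M-g_\rho)$ over finitely supported profiles carried by the classes $\cM_j$. By Carath\'eodory's theorem, there is a minimizing sequence $\rho^k$ in which $\rho^k_j$ has a fixed number of atoms $\mu^k_{ji}$, with weights $\lambda^k_{ji}$. We may assume that $\lambda^k_{ji}\to\lambda_{ji}$.

Every summand of every $\ell_\mu$ is bounded above by a constant, and $\E^\Q[g_{\rho^k}]$ is bounded below. If $\lambda_{ji}>0$, it follows that each summand of $\ell_{\mu^k_{ji}}$ is bounded in $k$. Hence $\mu^k_{ji}$ stays in a compact subset of the open cube and, along a subsequence, converges to a point of $\cM_j$. If $\lambda_{ji}=0$, then $\limsup_k\lambda^k_{ji}\ell_{\mu^k_{ji}}\le0$. The limiting atoms of positive weight thus form a profile $\rho^*$ with $g_{\rho^*}\ge\limsup_kg_{\rho^k}$. Since $v$ is continuous and nondecreasing, $\rho^*$ is a minimizer.

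Put $\PP^*:=\PP_{M-g_{\rho^*}}$, which clears the market. For $\mu\in\cM_j$, replace $\rho^*_j$ by $(1-\varepsilon)\rho^*_j+\varepsilon\delta_\mu$ and differentiate at $\varepsilon=0$. This gives
\[
\E^{\PP^*}[\ell_\mu]\le\int\E^{\PP^*}[\ell_{\mu'}]\,\rho^*_j(d\mu').
\]
So every atom of $\rho^*_j$ is a maximizer, and $(\PP^*,\rho^*)$ is an equilibrium.

(ii) Let $(\PP^*,\rho^*)$ be any equilibrium. By Proposition~\ref{pr-clear},
\[
\Phi(\PP)\ge\alpha H(\PP|\Q)-\E^\PP[M-g_{\rho^*}]=-v(M-g_{\rho^*})+\alpha H(\PP|\PP^*).
\]
By Definition~\ref{def-eq}, the inequality is an equality at $\PP=\PP^*$. This proves the claim.

(iii) Let $g$ and $g'$ be the variables $g_\rho$ of the two equilibria. Maximum likelihood gives $\E^{\PP^*}[g-g']\ge0\ge\E^{\PP^{*\prime}}[g-g']$. Write $\Delta:=\sup_A|\PP^*(A)-\PP^{*\prime}(A)|$. By Pinsker's inequality and \eqref{mono},
\[
4\alpha\Delta^2\le\alpha J(\PP^*,\PP^{*\prime})\le\E^{\PP^*}[M-M']-\E^{\PP^{*\prime}}[M-M']\le\Delta\osc(M-M').\qedhere
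\]
\end{proof}

\subsection{Proof of Theorem~\ref{th-regret}}\label{A-regret}
\begin{proof}
Since $\rho^k_j$ is carried by $\cM_j$, we have $\E^{\PP^*}[g_{\rho^*}-g_{\rho^k}]\ge0$. Hence \eqref{mono} yields
\[
\alpha J(\PP_k,\PP^*)\le\E^{\PP_k}[g_{\rho^*}-g_{\rho^k}].
\]
Given the common history, $\mu^k$ is independent of the record of round $k$. The expectation of the right-hand side is therefore
\[
\sum_{j=1}^m\tau_j\int\E\bigl[(\ell_\mu-\ell_{\mu^k})(S^k,\zeta^{j,k})\bigr]\rho^*_j(d\mu).
\]
Summing over $k$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{th-bayes}}\label{A-bayes}
\begin{proof}
\emph{Step 1: the stationary version of \eqref{rec}.} For $h:\mathcal X\to\mathbb R$, let
\[
\hat h(x,R):=\E^\Q[h(x_{n+1})|x_n=x,R_{n+1}=R].
\]
For a function $a(x,R)$ with supremum norm $\|a\|$, define
\[
(\mathcal Th)(x):=\alpha\log\sum_{R\in\{u,d\}}\Q(R)\,e^{(a+\hat h)(x,R)/\alpha}.
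\]
The operator $\mathcal T$ is monotone and commutes with the addition of constants. If $K$ is the transition matrix of $(x_n)$ under $\Q$, then
\[
Kh-\|a\|\le\mathcal Th\le\max h+\|a\|.
\]
All entries of $K^r$ are at least some $\delta>0$.

For $0<\varepsilon<1$, let $h_\varepsilon$ be the fixed point of the contraction $h\mapsto\mathcal T((1-\varepsilon)h)$. Then $\varepsilon\|h_\varepsilon\|\le\|a\|$. Iterating the two bounds $r$ times gives
\[
\osc h_\varepsilon\le2r\|a\|+(1-\delta)\osc h_\varepsilon .
\]
Subtract from $h_\varepsilon$ its value at a fixed state and let $\varepsilon\to0$ along a subsequence. We obtain $h$ and a constant $\lambda(a)$ with $\mathcal Th=h+\lambda(a)$, $\osc h\le2r\|a\|/\delta$ and $|\lambda(a)|\le\|a\|$.

The equation $\alpha s_{p^a}=a+\hat h-h-\lambda(a)$ therefore defines a kernel $p^a$. It stays in a compact subset of $(0,1)^{\mathcal X}$ when $a$ stays bounded. Stationarity gives $\nu_p[\hat h-h]=0$, so
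\begin{equation}\label{erg}
\nu_p[a-\alpha s_p]=\lambda(a)-\alpha\,\nu_p[s_p-s_{p^a}],\qquad p\in(0,1)^{\mathcal X}.
\end{equation}
The quantity $\nu_p[s_p-s_{p^a}]$ is an average of relative entropies with positive weights. It is nonnegative and vanishes only at $p=p^a$. Thus $\lambda(a)$ is the maximum of the left-hand side, and $p^a$ is the unique maximizer. By Danskin's theorem, $\lambda$ is differentiable with gradient $\nu_{p^a}$.

\emph{Step 2: the limit.} Minimize $\lambda(f-g)$ over the compact convex set of functions $g=\sum_j\tau_j\int s_\theta\,\rho_j(d\theta)$, where $\rho_j$ is a probability measure on $\Theta_j$. Let $g^*$, with measures $\rho^*_j$, be a minimizer, and put $p^*:=p^{f-g^*}$. As in Appendix~\ref{A-main}, $\rho^*_j$ is carried by the maximizers of $\nu_{p^*}[s_\theta]$. By \eqref{erg},
\[
\varphi(p)\ge\nu_p[\alpha s_p-f+g^*]=\varphi(p^*)+\alpha\,\nu_p[s_p-s_{p^*}].
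\]
Hence $p^*$ is the unique minimizer of $\varphi$.

\emph{Step 3: the rate.} Let $h$ correspond to $a=f-g^*$, and set
\[
G^*:=\sum_{n<N}a(x_n,R_{n+1})+h(x_N),\qquad G:=M-\sum_j\tau_j\ell^B_j .
\]
For $G^*$, the recursion \eqref{rec} is solved by $V_n=\sum_{k<n}a(x_k,R_{k+1})+h(x_n)+(N-n)\lambda(a)$. Thus $\PP_{G^*}=\PP^*_N$, while $\PP_G=\PP_N$. By Assumption~\ref{as-3}\,(ii),
\[
G-G^*=\sum_j\tau_j\Bigl(\int\ell_\theta\,\rho^*_j(d\theta)-\ell^B_j\Bigr)+O(1),
\]
uniformly over paths and over $N$. The map $\theta\mapsto s_\theta$ is Lipschitz on $\Theta_j$. Restricting the prior to a ball of radius $1/N$ gives, on every path,
\begin{equation}\label{mix}
\max_{\Theta_j}\ell_\theta-C\log N\le\ell^B_j\le\max_{\Theta_j}\ell_\theta .
\end{equation}
The first inequality implies $G-G^*\le C\log N$, where $C$ may change from line to line.

Let $\hat\nu_N$ be the empirical law of $(x_n,R_{n+1})_{n<N}$, so that $\ell_\theta=N\hat\nu_N[s_\theta]$. The second inequality in \eqref{mix} and the optimality of $\rho^*_j$ imply
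\[
G^*-G\le CN|\hat\nu_N-\nu_{p^*}|+C .
\]
Under $\PP^*_N$, the pairs $(x_n,R_{n+1})$ form an irreducible finite Markov chain, so $\E^{\PP^*_N}|\hat\nu_N-\nu_{p^*}|\le CN^{-1/2}$. Now \eqref{mono} gives
\[
\alpha J(\PP_N,\PP^*_N)\le C\log N+C\sqrt N .
\]
The second bound of the theorem follows because, by the chain rule and Pinsker's inequality, $H(\PP_N|\PP^*_N)\ge2\sum_n\E^{\PP_N}|p^N_n-p^*(x_n)|^2$.

\emph{Step 4: the posteriors.} This is Berk's argument~\cite{Berk}. Let $A:=\{|\hat\nu_N-\nu_{p^*}|>\varepsilon\}$. The large deviation bound for finite Markov chains shows that $\PP^*_N(A)$ is exponentially small. Since
\[
\PP_N(A)\log\frac1{\PP^*_N(A)}\le H(\PP_N|\PP^*_N)+\log2,
\]
we get $\PP_N(A)\to0$. Outside a neighborhood of the maximizers, $\nu_{p^*}[s_\theta]$ lies below its maximum by some $\eta>0$. By \eqref{mix}, on $A^c$ the posterior mass of that region is at most $N^Ce^{-N(\eta-C\varepsilon)}$. It suffices to take $\varepsilon$ small.
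\end{proof}

\subsection{Proof of Theorem~\ref{th-cont}}\label{A-cont}
\begin{proof}
Write $\E_t$ for conditional expectation given $\cF_t$. For $\PP\in\cP$, put
\[
g:=\sum_{j=1}^m\tau_j\ol{\log D^j},\qquad \Psi:=\alpha\log D+g-M .
\]
Then $g$ is a function of $(Y_0,W)$, $\Psi\in L^1(\PP)\cap L^1(\Q)$, and $\Phi(\PP)=\E^\PP[\Psi]$. Summing \eqref{Xc} over the agents gives
\begin{equation}\label{excess}
\E^\Q_t[\Psi]=\E^\Q_0[\Psi]+\int_0^t\Bigl(\sum_jw_j\ol\phi{}^{\,j}-L\Bigr)dW+w_0\int_0^t\iota\,dB .
\end{equation}

\emph{Step 1: a minimizer.} Let $\mathcal D$ be the set of $\cF_T$-measurable $D\ge0$ whose martingale $D_t:=\E^\Q_t[D]$ has the form $1+\int_0^t\psi\,dW$. An integrable $D\ge0$ belongs to $\mathcal D$ if and only if $\E^\Q[D\Xi_T]=\E^\Q[\Xi_0]$ for every bounded martingale $\Xi=\Xi_0+\int\nu\,dB$. Necessity follows from the product rule. For sufficiency, first take $\Xi$ constant in time, which gives $D_0=1$. Then take for $\Xi$ the $dB$-part of $(D_t)$, stopped so that both processes are bounded, which shows that this part vanishes. Hence $\mathcal D$ is convex and closed in $L^1(\Q)$.

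The entropy inequality gives $\E^\Q[DM]\le\frac\alpha2\E^\Q[D\log D]+C$. So a minimizing sequence for $\Phi$ in $\mathcal D$ has bounded entropy and is relatively weakly compact in $L^1(\Q)$. The entropy terms are weakly lower semicontinuous. The term $\E^\Q[DM]$ is weakly continuous on sets of bounded entropy, because for every $\lambda>0$,
\[
\lambda\,\E^\Q[D|M|1_{\{|M|>k\}}]\le\E^\Q[D\log D]+\log\E^\Q\bigl[e^{\lambda|M|1_{\{|M|>k\}}}\bigr],
\]
and the last term tends to zero as $k\to\infty$. Thus $\Phi$ has a minimizer $D\in\mathcal D$.

\emph{Step 2: first-order conditions.} Compare $D$ with $(1-\varepsilon)D+\varepsilon$. By convexity, the learners' entropies do not increase. The difference quotients of $x\log x$ are monotone in $\varepsilon$, so monotone convergence gives
\[
\alpha\,\E^\Q[(1-D)(1+\log D)]\ge\E^\Q[(1-D)M]>-\infty .
\]
Hence $D>0$ and $\log D\in L^1(\Q)$, so $\PP:=D\,\Q$ belongs to $\cP$. The same differentiation, now applied to all terms, yields
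\begin{equation}\label{foc}
\E^\Q[(D'-D)\Psi]\ge0\qquad\text{whenever }D'\in\mathcal D\text{ and }D'/(1+D)\text{ is bounded}.
\end{equation}

Let $\Psi_t:=\E^\PP_t[\Psi]$ and $W^\PP:=W-\int\theta\,dt$. Martingale representation under $\PP$ gives $\Psi_t=\Psi_0+\xi_t+\int_0^t\nu\,dB$ with $\xi=\int\psi\,dW^\PP$. Let $\sigma$ be a stopping time up to which $\xi$ and $(\Psi_t)$ are bounded. For small $\varepsilon$, the densities $D'=(1\pm\varepsilon\xi_\sigma)D$ are allowed in \eqref{foc}. Therefore
\[
0=\E^\PP[\xi_\sigma\Psi]=\E^\PP\int_0^\sigma|\psi|^2dt .
\]
So $\Psi_t=\Psi_0+\int_0^t\nu\,dB$. This is a local martingale under $\Q$, and we must show that it is a true one.

\emph{Step 3: the martingale property under $\Q$.} In \eqref{foc}, take $D'=D+1_{\{Y_0=y\}}(\chi-D)$, where $\chi\ge0$ is a bounded function of $W$ with mean one. Since $y$ and $\chi$ are arbitrary,
\begin{equation}\label{sub}
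\E^\Q[\Psi|Y_0,W]\ge\Psi_0 .
\end{equation}
Let $\wt D$ and $\wt M$ be the $\Q$-conditional means of $D$ and $M$ given $(Y_0,W)$. By \eqref{sub} and Jensen's inequality,
\[
\alpha\log\wt D\ge\Psi_0+\wt M-g .
\]
Since $Y_0$ and the signals take finitely many values, $\Psi_0$ is bounded and $D^j\ge c\wt D$ for some $c>0$. Hence $g\ge\tau\log\wt D-C$. Combining the two bounds gives
\[
g\ge\frac{\tau}{\alpha+\tau}\,\wt M-C' .
\]
It follows that $e^{(M-g)/\alpha}\in L^1(\Q)$. By the conditional Jensen inequality,
\[
\Psi_t\ge\alpha\log D_t-\alpha\log\E^\Q_t\bigl[e^{(M-g)/\alpha}\bigr]\ge\alpha\,\E^\Q_t\bigl[\log D-e^{(M-g)/\alpha}\bigr].
\]
A local martingale bounded below by a martingale is a supermartingale. By \eqref{sub}, the $\Q$-mean of $\Psi_t$ does not decrease from $0$ to $T$. Hence $\Psi_t=\E^\Q_t[\Psi]$. Comparison with \eqref{excess} shows that the market clears and that $w_0\int_0^T\iota\,dB=\Psi-\Psi_0$. The latter has zero $\PP$-mean, so $\PP$ is an equilibrium.

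\emph{Step 4: uniqueness.} Let $\PP$ now be any equilibrium, and put $\Psi_t:=\E^\Q_t[\Psi]$. By \eqref{excess}, this process has no $dW$-part, and $\Phi(\PP)=\E^\Q[\Psi_0]$. Jensen's inequality gives $\E^\Q[e^{g/\tau}]\le1$ and
\[
\Psi_t\le\alpha\log D_t+\tau\log\E^\Q_t[e^{g/\tau}]+\log\E^\Q_t[e^{-M}].
\]
For a nonnegative $\Q$-martingale $U$, the maximal inequality shows that $(\sup_tU_t)^{1/2}\in L^1(\Q)$. By the entropy inequality, $\sup_t\log^+U_t$ is then integrable under every $\PP'\in\cP$.

Under $\PP'$, the process $(\Psi_t)$ is thus a local martingale bounded above by an integrable variable. By Fatou's lemma, $\Psi\in L^1(\PP')$ and $\E^{\PP'}[\Psi]\ge\E^\Q[\Psi_0]$. Each summand of $\Psi$ has a $\PP'$-integrable positive part, and is therefore $\PP'$-integrable. We have $H(\PP'|\Q)=H(\PP'|\PP)+\E^{\PP'}[\log D]$. Also, if $D'$ is the density of $\PP'$, then $\E^\Q[D'^j\log D'^j]\ge\E^{\PP'}[\log D^j]$. Hence
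\[
\Phi(\PP')\ge\alpha H(\PP'|\PP)+\E^{\PP'}[\Psi]\ge\alpha H(\PP'|\PP)+\Phi(\PP).
\]
So $\PP$ is the unique minimizer of $\Phi$ over $\cP$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr-counter}}\label{A-counter}
\begin{proof}
Take $N=2$, $\beta=1$, $u=-d$, $m=1$, $w_0=w_1=\gamma_0=\gamma_1=1/2$, $L=0$ and $F^1=0$. Let $\zeta^1$, $Z^0$, $Z^1$ and $Y_0$ be trivial, and let $Y_1=Y_2=y$ be a fair random sign. On the paths $(uu,ud,du,dd)$, set
\[
-\gamma_0F^0=(Ky,\ \log5,\ 0,\ 0).
\]
The class $\cM_1$ has two elements. Model $A$ gives each path probability $1/4$. Model $B$ gives the probabilities $(0.45,\,0.15,\,0.2,\,0.2)$.

Suppose that all learners use $\mu\in\{A,B\}$. Clearing forces the dealers to hold the opposite position. Up to a constant, $\gamma_0(X^0-F^0)$ then equals $G:=-\gamma_0F^0-\ell_\mu$. By concavity, this position is optimal if and only if $\E^\PP[e^{-G}R_{n+1}|\cF_n]=0$ for $n=0,1$. These conditions determine $\PP$:
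\[
\PP(R_2|R_1,y)\propto e^G,\qquad \PP(R_1)\propto\Bigl(\frac12\sum_{y=\pm1}\frac1{\E^\Q[e^G|R_1,y]}\Bigr)^{-1}.
\]
Let $K\to\infty$. After a first up-move, the second move has the sign of $y$ in the limit. After a first down-move, it is fair. So in the limit $R_2$ is fair given $R_1$. The odds of a first up-move tend to $o=e^{G(ud)-G(dd)}$, which is $5$ for $\mu=A$ and $20/3$ for $\mu=B$.

The limit of $\E^\PP[\ell_B-\ell_A]$ has the sign of
\[
\frac o2\log1.08+\log0.8 .
\]
This is less than $-0.03$ for $o=5$ and greater than $0.03$ for $o=20/3$. Thus, for large $K$, each model is the best fit to the law that it generates, and the two laws differ.
\end{proof}

\subsection{Proof of Theorem~\ref{th-reveal}}\label{A-reveal}
\begin{proof}
All expectations are under $\Q$, and $\E_t$ conditions on $(W_s)_{s\le t}$. Put $\widehat D:=\pi_0D(0)+\pi_1D(1)$ and $x:=\pi_1D(1)/\widehat D\in[0,1]$. With $g$ as in Appendix~\ref{A-cont}, we have $g(y)=\tau\log\widehat D+\psi_y(x)$, where
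\[
\psi_y(x):=\sum_j\tau_j\sum_zk^j_y(z)\log\frac{xk^j_1(z)+(1-x)k^j_0(z)}{\pi_1k^j_1(z)+\pi_0k^j_0(z)} .
\]
Let $b:=\psi_1(0)-\psi_0(0)$ and $\Gamma:=\psi_1-\psi_0-b$. Then $\Gamma(0)=0$, $\Gamma(1)=I$ and
\[
\Gamma'(x)=\sum_j\tau_j\sum_z\frac{(k^j_1(z)-k^j_0(z))^2}{xk^j_1(z)+(1-x)k^j_0(z)}>0 .
\]
Moreover, $D(y)=e^{g(y)/\tau}\chi_y(x)$, where
\[
\chi_1(x):=\frac x{\pi_1}e^{-\psi_1(x)/\tau},\qquad \chi_0(x):=\frac{1-x}{\pi_0}e^{-\psi_0(x)/\tau}.
\]
Both functions are continuous. Moving the factor $x$ inside the logarithms shows that $\chi_1$ is increasing, and it vanishes only at $0$. Likewise $\chi_0$ is decreasing and vanishes only at $1$.

Let $\sigma_y$ be the first zero of $\E_t[D(y)]$ and put $a_y:=\E[g(y)]$. As in \eqref{excess}, the market clears $dt\otimes\PP$-a.e.\ if and only if
\begin{equation}\label{stop}
\E_t[g(y)]=a_y+M_t(y),\qquad t\le\sigma_y\wedge T,\quad y=0,1 .
\end{equation}

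\emph{Uniqueness.} Suppose that \eqref{stop} holds. The continuous martingale $\E_t[\Gamma(x)]$ takes values in $[0,I]$. It is absorbed at $0$ at time $\sigma_1$ and at $I$ at time $\sigma_0$, and it starts at some $c\in(0,I)$. By \eqref{stop}, it equals $c+\Lambda_t$ until absorption. Hence $\sigma_0\wedge\sigma_1=\sigma$ and
\begin{equation}\label{xc}
x=x^c:=\Gamma^{-1}(c+\Lambda_{\sigma\wedge T}).
\end{equation}
On $\{D(y)>0\}$, \eqref{stop} gives $g(y)=a_y+M_T(y)$. Therefore, almost surely,
\begin{equation}\label{Dy}
D(y)=e^{(a_y+M_T(y))/\tau}\chi_y(x^c).
\end{equation}
Normalization forces $a_y=-\tau\log A_y(c)$, where $A_y(c):=\E[e^{M_T(y)/\tau}\chi_y(x^c)]$. Since $a_1-a_0=b+c$, the constant $c$ solves
\begin{equation}\label{ceq}
b+c+\tau\log A_1(c)-\tau\log A_0(c)=0 .
\end{equation}

The stopped value $c+\Lambda_{\sigma\wedge T}$ is pathwise nondecreasing in $c$ and has mean $c$. It is therefore continuous in $c$ in $L^1$, and it tends to $0$ and to $I$ at the two ends of $(0,I)$. By dominated convergence, the left-hand side of \eqref{ceq} is continuous and increases strictly from $-\infty$ to $+\infty$. So \eqref{ceq} has exactly one root, and \eqref{Dy} determines $D$.

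\emph{Existence.} Take this root, define $x$ by \eqref{xc}, and put $a_y:=-\tau\log A_y(c)$. Define $\widehat D$ by
\[
\tau\log\widehat D+\psi_y(x)=a_y+M_T(y),
\]
using $y=0$ on $\{x<1\}$ and $y=1$ on $\{x>0\}$. On $\{0<x<1\}$ the two definitions agree, by \eqref{xc} and \eqref{ceq}. Then $\log\widehat D$ is integrable. The variables $D(1):=x\widehat D/\pi_1$ and $D(0):=(1-x)\widehat D/\pi_0$ satisfy \eqref{Dy}, so they have mean one.

We have $\sigma_1=\sigma$ on $\{x=0\}$ and $\sigma_1=\infty$ otherwise. On $\{x=0\}$, $g(1)=g(0)+b$. It follows that
\[
g(1)-a_1-M_T(1)=-(c+\Lambda_T)\,1_{\{\sigma_1\le T\}} .
\]
Since $c+\Lambda_{\sigma_1}=0$ on $\{\sigma_1\le T\}$, the right-hand side has conditional mean zero at time $\sigma_1\wedge T$. This proves \eqref{stop} for $y=1$, and the case $y=0$ is symmetric.

Finally, the public belief is $\pi_1\E_t[D(1)]/\E_t[\widehat D]$. It lies in $(0,1)$ before $\sigma$ and in $\{0,1\}$ from $\sigma$ on. When a conditional probability of $\{Y_0=1\}$ is $0$ or $1$, it equals $Y_0$ almost surely.
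\end{proof}

\end{document}
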